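# Exact Product Law for Debiasing with an Estimated Influence Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The influence function (IF) of a statistical functional can be estimated automatically. A natural next goal is a rate, customarily $o(n^{-1/4})$, from which efficient estimation of the functional would follow. We determine what such a rate can guarantee. Take any closed convex model of densities bounded above and away from zero, with minimax $L^2$ density estimation risk $D_n$. Let $r_n$ decrease to zero with $\sqrt n\,r_n$ nondecreasing. Over the functionals whose IF can be estimated in $L^2$ at rate $r_n$ uniformly in the model, the worst-case minimax remainder of the asymptotically linear expansion has exact order $D_nr_n$. The upper bound integrates a black-box IF estimator along mixtures of real and synthetic data. The lower bound uses optimal values of entropy-penalized aggregation problems. For the model of all densities on a cube between two positive constants, such a rate guarantees an asymptotically linear estimator if and only if $r_n=O(n^{-1/2})$. For every slower rate there is a functional, with a Lipschitz IF, for which every estimator fails to be $\sqrt n$-consistent at a generic distribution.

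## 1 Introduction

Let $X_{1:n}$ be an i.i.d. sample from a distribution $P$ with density $f$, and let the target $\theta(f)$ have influence function $\psi_f\in L_0^2(P)$. An estimator $T_n$ is *asymptotically linear* if its remainder

$$\mathrm{Rem}_f(T_n):=T_n-\theta(f)-\frac1n\sum_{i=1}^n\psi_f(X_i)\tag{1.1}$$

is $o_P(n^{-1/2})$. When $\psi_f$ is the canonical gradient, this property characterizes efficient estimators [Vaa00, ch25]. The standard constructions, from the one-step estimator [Bic75] to debiased machine learning [Che+18], obtain it by correcting a pilot estimate with an estimate of $\psi_f$.

Mukhin [Muk25] estimates the whole function $\psi_f$ from pathwise derivatives of $\theta$ along kernel principal components, and proves consistency in $L^2(P)$. That paper leaves rates for later work, noting that downstream debiasing asks for a rate such as $o(n^{-1/4})$. The purpose of automation is to handle functionals whose structure the user has not analyzed. So we ask how much any improvement of the consistency theorem can deliver: *if all we know about $\theta$ is that its IF can be estimated at rate $r_n$, how small can the remainder (1.1) be made?*

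**Example 1.1.** The average density $\theta_0(f)=\int f^2$ has IF $2(f-\theta_0)$, and the one-step estimator has bias $-\|\hat f-f\|^2$. For the average treatment effect, the bias is bounded by the product of the errors in two regression functions that appear in the IF, and no estimate of the covariate density is needed [Che+18; RSR21]. In both cases the bias is quadratic in the errors of the components of the IF. This suggests the answer $r_n^2$, and hence the threshold $n^{-1/4}$. For general functionals that answer is wrong.

**Prior works** Schick [Sch86] and Klaassen [Kla87] construct asymptotically linear estimators from a consistent IF estimator. They also require a $\sqrt n$-consistent pilot and a condition on the bias. The opposite passage, from an estimator of $\theta$ to one of its IF, is treated in [KvZ85; Kla87].

Consistency of the IF estimator alone is known to be insufficient [BR88; RB90; BM95]. On an $s$-Hölder ball with $s<d/4$, the IF of $\theta_0$ is estimable at rate $n^{-s/(2s+d)}$, while $\theta_0$ is not estimable at rate $n^{-1/2}$. The IF exponents in this example are below $1/6$, so it is compatible with the $n^{-1/4}$ threshold.

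Structure-agnostic lower bounds [BKW23], revisited in [LMR26], show that products of nuisance errors are unavoidable for specific functionals when the model is a ball around a pilot. The theory of smooth functionals [INK86; Nem00; KZ21; CK26] treats whole classes of functionals, defined by bounds on their derivatives. We instead fix an arbitrary convex model and assume only that the IF is estimable.

We borrow several ideas. Making a functional encode one bit of a packing is due to Ibragimov, Nemirovskii and Khas'minskii [INK86; Nem00]. The relation between density estimation and local packings goes back to Le Cam and Birgé [LeC73; Bir83], and is exact for convex models [SN22]. Entropy-penalized aggregation and its fast rates come from [Kol09; Rig12; DRZ12]. The view of the one-step estimator as a linear extrapolation along a mixture path is explained in [FK21].

**Contribution** Let $\mathcal P$ be a closed convex model of densities bounded above and away from zero, and let $D_n$ be its minimax $L^2$ risk. Let $r_n\downarrow0$ with $\sqrt n\,r_n$ nondecreasing, and let $\Theta(r)$ be the class of functionals whose IF is estimable with risk $r_N$ at every sample size $N$, uniformly over $\mathcal P$. Theorem 4.1 shows that, once $n$ exceeds 3 and the inverse squared diameter of $\mathcal P$,

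$$\sup_{\theta\in\Theta(r)}\ \inf_{T_n}\ \sup_{f\in\mathcal P}\ \big(\mathsf E_f\,\mathrm{Rem}_f(T_n)^2\big)^{1/2}\ \asymp\ D_n\,r_n .$$

The constants depend only on the density bounds. When $\sqrt n\,r_n\to\infty$, a single functional attains the lower bound for infinitely many $n$. It does so at a generic fixed distribution too, up to an arbitrarily slowly vanishing factor (Theorem 4.2).

The rate to aim for is therefore $o(n^{-1/2}/D_n)$. On an $s$-Hölder ball the critical exponent is $d/(4s+2d)$, which equals $1/4$ only when $s=d/2$. Without smoothness, no rate slower than the parametric one is enough (Corollary 4.3). The lower bounds apply to a statistician who knows $\theta$ completely, so additional derivative evaluations cannot help. To our knowledge, neither half of this law was known.

**Paper organization** Section 2 constructs the estimator that gives the upper bound. Section 3 constructs, in any such model, a functional that is as hard as its IF allows. Section 4 combines the two and derives the thresholds. The Appendix contains the deferred proofs.

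**Notation** Fix a probability measure $\mu$ on a Borel set $\mathcal X\subset\mathbb R^d$ and a constant $\kappa>1$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\phi^\circ:=\phi-\int\phi\,d\mu$. We write $P_f$ and $\mathsf E_f$ for probability and expectation under sampling from $f$, and $P_f\phi=\langle\phi,f\rangle$. The set of all $\mu$-densities with $1/\kappa\le f\le\kappa$ is $\mathcal P_\kappa$. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ unless stated otherwise. Estimators may be randomized.

## 2 Integrated one-step formula

The following assumption is in force throughout.

**Assumption 2.1 [convex model].** *The model $\mathcal P\subset\mathcal P_\kappa$ is convex and closed in $L^2(\mu)$, with diameter $\Delta>0$.*

A functional $\theta:\mathcal P\to\mathbb R$ is *differentiable with IF* $\psi_f\in L^2_0(P_f)$ if

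$$\lim_{t\downarrow0}t^{-1}\big[\theta(f+t(g-f))-\theta(f)\big]=\langle\psi_f,\,g-f\rangle\qquad\text{for all }f,g\in\mathcal P.$$

If the tangent space is smaller than $L_0^2(P_f)$, the IF is not unique, and we regard its choice as part of the functional. Our counterexamples are continuously Fréchet differentiable on $L^2(\mu)$, with $\psi_f=\nabla\theta(f)-P_f\nabla\theta(f)$. They are therefore pathwise differentiable along every Hellinger-differentiable path in $\mathcal P_\kappa$.

Three minimax risks, each based on $n$ observations, are involved:

$$D_n^2:=\inf_{\hat f}\sup_{f\in\mathcal P}\mathsf E_f\|\hat f-f\|^2,\qquad R_n(\theta)^2:=\inf_{\hat\psi}\sup_{f\in\mathcal P}\mathsf E_f\|\hat\psi-\psi_f\|_{L^2(P_f)}^2,$$

$$\mathcal E_n(\theta)^2:=\inf_{T}\sup_{f\in\mathcal P}\mathsf E_f\,\mathrm{Rem}_f(T)^2 .$$

A *rate* is a positive sequence $r_n$ that is nonincreasing, tends to zero, and has $\sqrt n\,r_n$ nondecreasing. An example is $Bn^{-\beta}$ with $0<\beta\le1/2$. The class $\Theta(r)$ consists of the differentiable functionals with $R_N(\theta)\le r_N$ for all $N\ge1$. We do not assume that the IF is continuous, because estimability implies it.

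**Lemma 2.2 [estimability implies continuity].** *If $\theta\in\Theta(r)$, then for all $f,g\in\mathcal P$ and $m\ge1$,*

$$\|\psi_f^\circ-\psi_g^\circ\|\lesssim r_m\big(1+\sqrt m\,\|f-g\|\big).\tag{2.1}$$

*Proof.* Let $\delta=\|f-g\|\in(0,\kappa]$ and $N=\min(m,\lceil\delta^{-2}\rceil)$. Take an IF estimator $\hat\psi$ from $N$ observations with risk at most $2r_N$. The likelihood ratio $L$ of $g$ to $f$ for these observations has $\mathsf E_fL^2\le(1+\kappa\delta^2)^N\lesssim1$. Since $\|\phi^\circ\|\le\sqrt\kappa\,\|\phi\|_{L^2(P_h)}$ for every $h\in\mathcal P_\kappa$, the Cauchy–Schwarz inequality gives

$$\|\psi_f^\circ-\psi_g^\circ\|\le\mathsf E_g\|\hat\psi^\circ-\psi_g^\circ\|+\mathsf E_f\big[L\,\|\hat\psi^\circ-\psi_f^\circ\|\big]\lesssim r_N .$$

Finally, $r_N\le r_m\sqrt{m/N}\le r_m\max(1,\sqrt m\,\delta)$. □

Thus $f\mapsto\psi_f^\circ$ is bounded and uniformly continuous, and $\theta$ is continuously differentiable along every segment of $\mathcal P$. For any $\hat f\in\mathcal P$,

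$$\theta(f)=\theta(\hat f)+\langle\psi^*,f-\hat f\rangle,\qquad \psi^*:=\int_0^1\psi^\circ_{f_t}\,dt,\qquad f_t:=(1-t)\hat f+tf.\tag{2.2}$$

The one-step estimator replaces $\psi^*$ by an estimate of the IF at one end of the segment. We estimate $\psi^*$ itself. This is possible because we can sample from $f_t$, even though $f_t$ is unknown.

Let $n\ge3$ and $m=\lfloor n/3\rfloor$. Split the sample into folds $I_1,I_2,I_3$ of size $m$ or $m+1$. Let $\hat\psi$ be any IF estimator from $m$ observations with risk at most $2r_m$ over $\mathcal P$.

1. From $m$ observations in $I_1$, compute a pilot $\hat f\in\mathcal P$.
2. For $t\in[0,1]$, form a sample $Y^t$ from $m$ observations in $I_2$. Independently for each, keep it with probability $t$, and otherwise replace it by a draw from $\hat f$. Put $\bar\psi:=\int_0^1\mathsf E\big[\hat\psi(Y^t)^\circ\mid X_{1:n}\big]\,dt$.
3. With $\mathbb P_{I_3}$ the empirical measure of the third fold, put $T^{(3)}:=\theta(\hat f)+\mathbb P_{I_3}\bar\psi-\langle\bar\psi,\hat f\rangle$.

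Rotate the folds to obtain $T^{(1)}$ and $T^{(2)}$, and set $T_n:=\sum_j|I_j|\,T^{(j)}/n$.

**Theorem 2.3 [integrated one-step estimator].** *For $\theta\in\Theta(r)$, any $\mathcal P$-valued pilot and every $f\in\mathcal P$,*

$$\mathsf E_f\,\mathrm{Rem}_f(T_n)^2\lesssim r_n^2\Big(\mathsf E_f\|\hat f-f\|^2+\frac1n\Big).$$

*Proof.* Given $\hat f$, the sample $Y^t$ is i.i.d. from $f_t$, which lies in $\mathcal P$ by convexity. Jensen's inequality gives

$$\mathsf E_f\big[\|\bar\psi-\psi^*\|^2\mid\hat f\big]\le4\kappa r_m^2 .$$

By (2.2),

$$T^{(3)}-\theta(f)-\mathbb P_{I_3}\psi_f=\langle\bar\psi-\psi^*,f-\hat f\rangle+(\mathbb P_{I_3}-P_f)(\bar\psi-\psi_f^\circ).$$

Given $\hat f$, the first term has mean square at most $4\kappa r_m^2\|\hat f-f\|^2$. Given the first two folds, the second term has mean square at most $\kappa\|\bar\psi-\psi_f^\circ\|^2/m$. Lemma 2.2 gives $\|\psi^*-\psi_f^\circ\|\lesssim r_m(1+\sqrt m\,\|\hat f-f\|)$. Hence, given $\hat f$, the second term has mean square $\lesssim r_m^2(1/m+\|\hat f-f\|^2)$.

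The remainder of $T_n$ is a convex combination of three such expressions. Since $m\ge n/5$, we have $r_m\le\sqrt5\,r_n$, and the claim follows. □

Theorem 2.3 treats both the pilot and the IF estimator as black boxes. Any uniform rate for the estimator of [Muk25], or for one built from the finite differences of [CLV19; JWZ22], can be inserted. For the ordinary one-step estimator, (2.1) yields only a bias bound of order $r_m\sqrt m\,\|\hat f-f\|^2$ in nonparametric problems. Integration along the segment removes the factor $\sqrt m\,\|\hat f-f\|$. The next section shows that nothing more can be removed.

## 3 A functional as hard as its IF allows

### 3.1 Hiding one bit

An *$\epsilon$-packing* is a subset of $\mathcal P$ whose pairwise distances all lie in $[\epsilon,8\epsilon]$. Put $K:=768\kappa$.

**Lemma 3.1 [hidden bit].** *Let $\mathcal F$ be an $\epsilon$-packing with $2^k$ elements, where $k\ge Kn\epsilon^2$. There is a nonconstant labeling $b:\mathcal F\to\{\pm1\}$ such that every guess $\hat b$ based on $n$ observations has*

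$$\max_{f\in\mathcal F}P_f\big(\hat b\ne b(f)\big)\ge1/4 .$$

*Moreover, $D_n\ge\epsilon/4$.*

*Proof.* Index $\mathcal F$ by $\{\pm1\}^k$ and draw $F$ uniformly from it, so that its bits $b_1,\dots,b_k$ are independent. For a fixed $f_0\in\mathcal F$, the mutual informations satisfy

$$\sum_{l=1}^kI(b_l;X_{1:n})\le I(F;X_{1:n})\le n\max_{f\in\mathcal F}\mathrm{KL}(f\,\|\,f_0)\le64\kappa n\epsilon^2\le k/12 .$$

Choose a bit with information at most $1/12$. By Fano's and Pinsker's inequalities, the average error probability $p$ of any guess satisfies $2(1/2-p)^2\le1/12$. Thus $p\ge1/4$.

For the last claim, guess the label of the element of $\mathcal F$ nearest to $\hat f$. An error forces $\|\hat f-f\|\ge\epsilon/2$. □

Such packings exist at the scale $D_n$. This is the Le Cam–Birgé theory; Appendix A.1 proves the form we need.

**Lemma 3.2 [critical packing].** *If $n\Delta^2\ge1$, there is an $\epsilon$-packing with $2^k$ elements such that*

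$$1\le Kn\epsilon^2\le k\le2Kn\epsilon^2\qquad\text{and}\qquad\epsilon\gtrsim D_n .$$

*Consequently, by Lemma 3.1, $D_n\asymp\epsilon\gtrsim n^{-1/2}$.*

### 3.2 Regularized optimal values

We want a functional that equals $\epsilon\,b$ on the packing and has a gradient of size $O(1)$. Placing a small bump at each element would achieve this. But the gradient of a radial bump is a local copy of $f$, and can be as hard to estimate as $f$. We need a gradient that is estimable at the parametric rate $\sqrt{n/N}$ from $N\geq n$ observations. The packing may span $2^k-1$ dimensions, and only a cost proportional to $k$ is affordable.

> **Main idea:** *Use the optimal value of an aggregation problem over the packing. Its gradient is the optimal aggregate. With both a quadratic and an entropy penalty, the squared error in estimating that aggregate is logarithmic in the size of the dictionary.*

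Fix $\mathcal F,\epsilon,k$ from Lemma 3.2, the labeling $b$ from Lemma 3.1, and $f_0\in\mathcal F$. Define

$$V:=\{(f-f_0)/\epsilon:\ f\in\mathcal F\},$$

and split $V=V_+\cup V_-$ according to the labels. Each $v\in V$ has $\|v\|\le8$ and $\|v\|_\infty\le\kappa/\epsilon$. Distinct elements are at distance at least 1.

Put $\nu:=1/256$ and $\tau:=1/(8k)$. For a probability vector $w$ on $V_+$ or $V_-$, write $z_w:=\sum_vw_vv$ and

$$\Omega(w):=\frac12\sum_vw_v\|v\|^2+\frac\nu2\|z_w\|^2+\tau\sum_vw_v\log w_v .$$

For $y\in\mathbb R^V$ define

$$G_\pm(y):=\max\big\{w\cdot y-\Omega(w):\ w\text{ a probability vector on }V_\pm\big\}.\tag{3.1}$$

Because of the entropy term, the maximizer $w_\pm(y)$ is unique and has positive entries. It is smooth in $y$ by the implicit function theorem. Hence $G_\pm$ is smooth and convex, with gradient $w_\pm(y)$. Write $z_\pm(y):=z_{w_\pm(y)}$.

**Lemma 3.3 [stability].** *Fix either sign and drop it from the notation. Let $y'=y+\xi$ and $w=w(y)$, and put $B:=G(y')-G(y)-w\cdot\xi\ge0$. Then*

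$$\frac\nu2\|z(y')-z(y)\|^2+B\le\tau\log\sum_vw_ve^{\xi_v/\tau}-w\cdot\xi,\tag{3.2}$$

$$\nu\|z(y')-z(y)\|^2\le\big(w(y')-w\big)\cdot\xi.\tag{3.3}$$

*Proof.* Write $w'=w(y')$. The first-order condition says that $y-\nabla\Omega(w)$ is a constant vector. Therefore $G(y)-[w'\cdot y-\Omega(w')]$ is the Bregman divergence of $\Omega$ from $w$ to $w'$. This gives

$$G(y')-G(y)=w'\cdot\xi-\tau\,\mathrm{KL}(w'\|w)-\frac\nu2\|z(y')-z(y)\|^2 .\tag{3.4}$$

The Gibbs variational inequality $w'\cdot\xi-\tau\,\mathrm{KL}(w'\|w)\le\tau\log\sum_vw_ve^{\xi_v/\tau}$ gives (3.2). Adding (3.4) to the same identity with $y$ and $y'$ exchanged gives (3.3). □

### 3.3 The hard functional

Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ that equals 1 on $[1/4,\infty)$. For $f\in L^2(\mu)$ define

$$y_v(f):=\langle f-f_0,v\rangle/\epsilon,\qquad\Gamma:=G_+-G_-,\qquad\vartheta(f):=\epsilon\,\chi\big(\Gamma(y(f))\big).\tag{3.5}$$

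This is a smooth function of finitely many means, and

$$\nabla\vartheta(f)=\chi'(\Gamma(y))\,\big[z_+(y)-z_-(y)\big],\qquad y=y(f).\tag{3.6}$$

**Theorem 3.4 [hard functional].** *Let $n\Delta^2\ge1$. The functional (3.5), in which $\epsilon\asymp D_n$, has the following properties.*

*(i) Everywhere on $L^2(\mu)$ we have $|\vartheta|\le\epsilon$, $\|\nabla\vartheta\|\lesssim1$ and $\|\nabla\vartheta\|_\infty\lesssim1/\epsilon$. The gradient is Lipschitz with constant $\lesssim1/\epsilon$.*

*(ii) For every $N\ge1$, its IF can be estimated from $N$ observations with risk $\lesssim\min(1,\sqrt{n/N})$, uniformly over all of $\mathcal P_\kappa$.*

*(iii) For every estimator $T$ based on $n$ observations, some $f\in\mathcal F$ has $P_f(|\mathrm{Rem}_f(T)|\ge\epsilon)\ge1/4$.*

*Proof.* (i) The bounds follow from (3.6), since $z_\pm$ are convex combinations of elements of $V$. For $\xi=y(f')-y(f)$, the right side of (3.3) equals $\langle z(y')-z(y),f'-f\rangle/\epsilon$. So $z_\pm(y(f))$ is Lipschitz in $f$ with constant $1/(\nu\epsilon)$. Also $\Gamma(y(f))$ is Lipschitz with constant $16/\epsilon$. Together these give the Lipschitz bound for (3.6).

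(ii) For $N<2n$, use the estimator 0. Otherwise let $N'=\lfloor N/2\rfloor\ge n$, and let $\mathbb P$ be the empirical measure of the first $N'$ observations. Put

$$\hat y_v:=(\mathbb Pv-\langle f_0,v\rangle)/\epsilon=y_v(f)+\xi_v,\qquad\xi_v=(\mathbb P-P_f)v/\epsilon .$$

Then $\xi_v/\tau$ is a sum of $N'$ independent copies of $Z=(v(X)-P_fv)/(N'\epsilon\tau)$. Since $1/\tau\le16Kn\epsilon^2$,

$$|Z|\le32\kappa K\,\frac n{N'}\lesssim1,\qquad\mathsf E_fZ=0,\qquad\mathsf E_fZ^2\le\frac{64\kappa}{(N'\epsilon\tau)^2}.$$

Hence $\log\mathsf E_fe^{\xi_v/\tau}\lesssim N'\,\mathsf E_fZ^2\lesssim1/(N'\epsilon^2\tau^2)$.

The weights $w_\pm=w_\pm(y(f))$ are not random. Taking expectations in (3.2) and using Jensen's inequality, we obtain

$$\mathsf E_f\|z_\pm(\hat y)-z_\pm(y)\|^2+\mathsf E_fB_\pm\lesssim\frac1{N'\epsilon^2\tau}\lesssim\frac nN.\tag{3.7}$$

Moreover $w_\pm\cdot\xi=(\mathbb P-P_f)z_\pm(y)/\epsilon$. Since $Kn\epsilon^2\ge1$,

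$$\mathsf E_f(w_\pm\cdot\xi)^2\lesssim\frac1{N\epsilon^2}\lesssim\frac nN.\tag{3.8}$$

Now $|\Gamma(\hat y)-\Gamma(y)|\le\sum_\pm(|w_\pm\cdot\xi|+B_\pm)$. The function $\chi'$ is bounded and Lipschitz, and $\min(1,B^2)\le B$. Therefore

$$|\chi'(\Gamma(\hat y))-\chi'(\Gamma(y))|^2\lesssim\sum_\pm\big[(w_\pm\cdot\xi)^2+B_\pm\big].$$

Let $\hat\phi$ be (3.6) evaluated at $\hat y$. By (3.7) and (3.8), $\mathsf E_f\|\hat\phi-\nabla\vartheta(f)\|^2\lesssim n/N$.

Finally, center $\hat\phi$ by its average over the remaining observations. Since $\|\hat\phi\|\lesssim1$, the resulting estimator of $\psi_f$ has squared $L^2(P_f)$ risk $\lesssim n/N+1/N$.

(iii) Let $f=f_0+\epsilon u$ with $u\in V_+$. Then

$$y_v(f)-\tfrac12\|v\|^2=\tfrac12\|u\|^2-\tfrac12\|u-v\|^2 .$$

Choosing the point mass at $u$ in (3.1) gives

$$G_+\ge\tfrac12\|u\|^2-32\nu=\tfrac12\|u\|^2-\tfrac18 .$$

Every $v\in V_-$ has $\|u-v\|\ge1$, and entropy is at most $k$. So

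$$G_-\le\tfrac12\|u\|^2-\tfrac12+\tau k=\tfrac12\|u\|^2-\tfrac38 .$$

Thus $\Gamma\ge1/4$. Symmetrically, $\Gamma\le-1/4$ for $u\in V_-$.

On $\mathcal F$ we therefore have $\vartheta=\epsilon b$ and $\nabla\vartheta=0$, so $\mathrm{Rem}_f(T)=T-\epsilon b(f)$. Apply Lemma 3.1 to the sign of $T$. □

The link $\chi$ makes the IF vanish on the packing, but it is not the source of the difficulty. The sign of $G_+-G_-$ already reveals the hidden bit. So at least one of these two convex optimal values is hard to estimate, although the optimal aggregates obey (3.7).

## 4 The product law

### 4.1 Worst case at a given sample size

**Theorem 4.1 [product law].** *Under Assumption 2.1, for every rate $r$ and every $n\ge\max(3,\Delta^{-2})$,*

$$\sup_{\theta\in\Theta(r)}\mathcal E_n(\theta)\asymp D_n\,r_n .$$

*Proof.* For the upper bound, use Theorem 2.3 with a nearly minimax pilot. Projecting the pilot onto the closed convex set $\mathcal P$ does not increase its error. This gives $\mathcal E_n(\theta)\lesssim r_n(D_m+n^{-1/2})$. We have $D_m\lesssim D_n$ by (A.2) in the Appendix, and $n^{-1/2}\lesssim D_n$ by Lemma 3.2.

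For the lower bound, the definition of a rate gives

$$r_n\min(1,\sqrt{n/N})\le r_N\qquad\text{for all }N.$$

By Theorem 3.4(ii), $c\,r_n\vartheta\in\Theta(r)$ for a small $c=c(\kappa)>0$. By part (iii), $\mathcal E_n(c\,r_n\vartheta)\ge c\,r_n\epsilon/2\gtrsim D_nr_n$. □

### 4.2 One functional and one distribution

In Theorem 4.1 the worst functional and the worst distribution may change with $n$. Both can be held fixed. A subset of $\mathcal P$ is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

**Theorem 4.2 [generic failure].** *Under Assumption 2.1, let $r$ be a rate with $\sqrt n\,r_n\to\infty$, and let $J\subset\mathbb N$ be infinite. There is a functional $\theta\in\Theta(r)$, continuously differentiable on $L^2(\mu)$, such that every sequence of estimators $T_n$ satisfies the following.*

*(a) For a constant $c=c(\kappa)>0$ and infinitely many $n\in J$,*

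$$\sup_{f\in\mathcal P}P_f\big(|\mathrm{Rem}_f(T_n)|>c\,D_nr_n\big)>1/5 .$$

*(b) For every positive sequence $\eta_n\to0$, there is a residual set of $f\in\mathcal P$ for which*

$$P_f\big(|\mathrm{Rem}_f(T_n)|>\eta_nD_nr_n\big)>1/5\quad\text{for infinitely many }n\in J.$$

*If $r_n/D_n\to0$, then $\nabla\theta$ can also be taken Lipschitz in $L^2(\mu)$ and uniformly bounded in the sup norm.*

The proof is in Appendix B. It sums copies of (3.5) at widely separated sample sizes, placed in every neighborhood of the model. The upper bound of Theorem 4.1 keeps the copies from interfering.

### 4.3 Thresholds

Call $T_n$ *uniformly asymptotically linear* if $\sup_{f\in\mathcal P}P_f(\sqrt n\,|\mathrm{Rem}_f(T_n)|>a)\to0$ for every $a>0$. Say that $\theta$ is *generically not $\sqrt n$-estimable* if, for every sequence $T_n$, the sequence $\sqrt n\,(T_n-\theta(f))$ fails to be tight under $P_f$ for a residual set of $f$.

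**Corollary 4.3 [which IF rates suffice].**

*(i) Under Assumption 2.1, let $r$ be a rate with $\sqrt n\,r_n\to\infty$. Every $\theta\in\Theta(r)$ has a uniformly asymptotically linear estimator if and only if $\sqrt n\,D_nr_n\to0$. If $\sqrt n\,D_nr_n$ is unbounded, some $\theta\in\Theta(r)$ is generically not $\sqrt n$-estimable.*

*(ii) Let $\mu$ be Lebesgue measure on $[0,1]^d$, let $\mathcal P=\mathcal P_\kappa$, and let $r$ be a rate. If $r_n=O(n^{-1/2})$, every $\theta\in\Theta(r)$ has an estimator that is asymptotically linear at every $f\in\mathcal P$. Otherwise, some $\theta\in\Theta(r)$ with a bounded, Lipschitz gradient is generically not $\sqrt n$-estimable.*

*(iii) With the same $\mu$, let $\mathcal P$ be the intersection of $\mathcal P_\kappa$ with a closed $s$-Hölder ball of radius greater than 1. Let $r_n=n^{-\beta}$ with $0<\beta<1/2$, and put*

$$\beta^*:=\frac d{4s+2d}.$$

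*Every $\theta\in\Theta(r)$ has a uniformly asymptotically linear estimator if and only if $\beta>\beta^*$. If $\beta<\beta^*$, some $\theta\in\Theta(r)$ is generically not $\sqrt n$-estimable.*

*Proof.* (i) Sufficiency is Theorem 4.1. For necessity, apply Theorem 4.2(a) with a set $J$ on which $\sqrt n\,D_nr_n$ is bounded below.

For the last claim, take $J$ along which $\sqrt n\,D_nr_n\to\infty$. Apply Theorem 4.2(b) with $\eta_n=(\sqrt n\,D_nr_n)^{-1/2}$ on $J$. Then $\sqrt n\,\mathrm{Rem}_f(T_n)$ is not tight, whereas $n^{-1/2}\sum_i\psi_f(X_i)$ is.

(ii) Take as pilot a histogram on a grid whose mesh tends to zero and which has $o(n)$ cells, projected onto $\mathcal P_\kappa$. Then $\mathsf E_f\|\hat f-f\|^2\to0$ for each $f$. If $r_n=O(n^{-1/2})$, Theorem 2.3 gives $\mathsf E_f\,\mathrm{Rem}_f(T_n)^2=o(1/n)$.

Otherwise $\sqrt n\,r_n\to\infty$ by monotonicity. Put $a=1-1/\kappa$. The densities $1+a\rho_j(x_1)$, with $\rho_j$ the Rademacher functions, form an infinite $a$-packing. Lemma 3.1 gives $D_n\ge a/4$ for all $n$. Now use (i) and the last sentence of Theorem 4.2.

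(iii) The minimax risk on this class is of order $n^{-s/(2s+d)}$, with constants depending on the class; see, e.g., [YB99]. Since $1/2-s/(2s+d)=\beta^*$, the claim follows from (i). □

For Lipschitz densities in dimension 10, the critical exponent is $5/12$. There, an IF estimator converging at rate $n^{-2/5}$ does not guarantee that any $\sqrt n$-consistent estimator of $\theta$ exists. For $s>d/2$, on the other hand, the customary target $n^{-1/4}$ is stricter than necessary.

**Limitations and future work** The law describes the worst case over functionals, which is the relevant case for a guarantee that uses nothing about $\theta$ beyond an IF rate. Particular functionals can do better through their algebraic structure, as in Example 1.1 or with higher-order corrections [BR88; Rob+08]. We do not contradict the theorems of debiased machine learning, which impose rates on all nuisance functions in an orthogonal score. Nor do we prove a rate for the kernel estimator of [Muk25]; we determine what any such rate would imply.

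Our upper bound needs the IF rate to hold uniformly over a convex model, because the estimator is run on mixtures. Our hard functionals use exponentially large dictionaries, and we make no computational claims. Rates in norms stronger than $L^2$, such as reproducing kernel norms, carry more information and are not covered.

## A Density estimation in convex models

### A.1 Proof of Lemma 3.2

Let $M(\epsilon)\in[1,\infty]$ be the supremum of the cardinalities of $\epsilon$-packings. Shrinking a packing toward one of its elements keeps it in $\mathcal P$, so $M$ is nonincreasing. We first show that, for a constant $C_1=C_1(\kappa)$,

$$D_n^2\le C_1\Big(\epsilon^2+\frac{1+\log M(\epsilon)}n\Big)\qquad\text{for all }\epsilon>0.\tag{A.1}$$

We may assume $M:=M(\epsilon)<\infty$. Let $\delta\ge\epsilon$, to be chosen below.

**Counting** A $\delta$-separated subset of $\mathcal P$ with diameter at most $8\cdot2^j\delta$ has at most $M^{j+1}$ elements. For $j=0$ this follows from the monotonicity of $M$.

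For the inductive step, take such a set with diameter at most $8\cdot2^{j+1}\delta$. A maximal $2^{j+1}\delta$-separated subset of it is a $2^{j+1}\delta$-packing, so it has at most $M$ elements. The balls of radius $2^{j+1}\delta$ around these elements cover the set. Each has diameter at most $8\cdot2^j\delta$, and the claim follows.

**Least squares on a net** Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal P$. It is finite by the count above. Let $\hat f$ maximize $2\mathbb P_ng-\|g\|^2$ over $g\in\mathcal N$, where $\mathbb P_n$ is the empirical measure. Given $f$, pick $g_0\in\mathcal N$ with $\|g_0-f\|<\delta$.

For $j\ge1$, the shell $\{g\in\mathcal N:2^j\delta\le\|g-f\|<2^{j+1}\delta\}$ has at most $M^j$ elements. If $\hat f=g$ lies in this shell, then

$$2(\mathbb P_n-P_f)(g-g_0)\ge\|g-f\|^2-\|g_0-f\|^2\ge4^j\delta^2/2 .$$

Here $\|g-g_0\|\le2^{j+2}\delta$ and $\|g-g_0\|_\infty\le\kappa$. By Bernstein's inequality, this event has probability at most $\exp(-c_14^jn\delta^2)$, with $c_1=c_1(\kappa)>0$.

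Choose $\delta^2=\epsilon^2+2(1+\log M)/(c_1n)$. A union bound shows that $\hat f$ falls in the $j$th shell with probability at most $e^{-4^j}$. Summing over $j$ gives $\mathsf E_f\|\hat f-f\|^2\lesssim\delta^2$, which proves (A.1).

**Choice of scale** Put $\epsilon_1^2:=D_n^2/(6KC_1)$.

Suppose first that $Kn\epsilon_1^2\ge1$. Take $\epsilon=\epsilon_1$ and $k=\lceil Kn\epsilon^2\rceil$. By (A.1),

$$1+\log M(\epsilon)\ge\frac{nD_n^2}{2C_1}=3Kn\epsilon^2 .$$

So $\log M(\epsilon)\ge2Kn\epsilon^2\ge k$, and an $\epsilon$-packing with $2^k$ elements exists.

Otherwise take $\epsilon=(Kn)^{-1/2}>\epsilon_1$ and $k=1$. Since $\epsilon<\Delta$, convexity provides two elements of $\mathcal P$ at distance exactly $\epsilon$. □

### A.2 Rescaling the sample and the model

For $1\le m\le n$, $g\in\mathcal P$ and $0<t\le1$,

$$D_m\le2\sqrt2\,\frac nm\,D_n,\qquad D_n\big((1-t)g+t\mathcal P\big)\ge t\,D_n(\mathcal P).\tag{A.2}$$

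Select each of $n$ positions independently with probability $t$. Fill the selected positions with observations from $f$, and the others with draws from $g$. The result is an i.i.d. sample from $h=(1-t)g+tf$. Any estimator $\hat h$ of $h$ yields the estimator $(\hat h-(1-t)g)/t$ of $f$, whose error is $\|\hat h-h\|/t$. This proves the second inequality.

For the first, take $t=m/(2n)$ and condition the selection on using at most $m$ positions. By Markov's inequality, this event has probability at least $1/2$. Conditioning therefore at most doubles the mean squared error, and $D_m^2\le2D_n^2/t^2$. □

## B Proof of Theorem 4.2

**Construction** Fix a countable dense subset of $\mathcal P$. Let $(g_i,t_i)_{i\ge1}$ list, each infinitely often, all pairs with $g$ in that subset and $t\in\{1,1/2,1/3,\dots\}$. The submodel $\mathcal P_i:=(1-t_i)g_i+t_i\mathcal P$ satisfies Assumption 2.1, with diameter $t_i\Delta$.

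We will choose $n_1<n_2<\cdots$ in $J$ with $n_i\ge\max(3,(t_i\Delta)^{-2})$. Let $\vartheta_i$ and $\epsilon_i$ be given by Theorem 3.4 for the model $\mathcal P_i$ and the sample size $n_i$. By (A.2), $\epsilon_i\gtrsim t_iD_{n_i}$, where $D_n$ always refers to $\mathcal P$. For a small $c_0=c_0(\kappa)>0$, set

$$\theta_i:=c_0r_{n_i}\vartheta_i,\qquad u_i:=c_0r_{n_i}\epsilon_i\gtrsim t_iD_{n_i}r_{n_i},\qquad\theta:=\sum_{i\geq1}\theta_i .$$

Choose each $n_i$, $i\ge2$, so large that three conditions hold.

1. $r_{n_i}\le r_{n_{i-1}}/2$ and $\sqrt{n_i}\,r_{n_i}\ge2\sqrt{n_{i-1}}\,r_{n_{i-1}}$.
2. $r_{n_i}\le c_2u_{i-1}$, for a small $c_2=c_2(\kappa)>0$.
3. $\mathcal E_{n_i}\big(\sum_{l<i}\theta_l\big)<u_i/100$.

The first two can be met because $r_n\to0$ and $\sqrt n\,r_n\to\infty$. For the third, Theorem 3.4(ii) gives $R_N(\sum_{l<i}\theta_l)\le A_iN^{-1/2}$ for all $N$, with $A_i$ independent of $n_i$. By Theorem 4.1, the left side of condition 3 is $\lesssim A_iD_{n_i}n_i^{-1/2}$. This is $o(t_iD_{n_i}r_{n_i})$ as $n_i\to\infty$.

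**Membership in $\Theta(r)$** By condition 1 and Theorem 3.4(i), the series for $\theta$ and $\nabla\theta$ converge uniformly. So $\theta$ is continuously differentiable on $L^2(\mu)$. Adding the IF estimators of Theorem 3.4(ii), of which only finitely many are nonzero, gives

$$R_N(\theta)\lesssim c_0\sum_{n_i\le N}r_{n_i}\sqrt{n_i/N}+c_0\sum_{n_i>N}r_{n_i}\le4c_0r_N .$$

The last step uses condition 1 and the monotonicity of $\sqrt n\,r_n$ and $r_n$. Thus $\theta\in\Theta(r)$ if $c_0$ is small.

If $r_n/D_n\to0$, require in addition that $r_{n_i}/\epsilon_i\le2^{-i}$. Theorem 3.4(i) then gives the Lipschitz and sup-norm bounds.

**Isolating one term** By Theorem 3.4(i) and condition 1, the tail $\sum_{l>i}\theta_l$ and the $L^2(P_f)$ norm of its IF are both $\lesssim r_{n_{i+1}}$. If $c_2$ is small, condition 2 shows that estimating the tail by 0 leaves a root mean square remainder of at most $u_i/100$.

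Together with condition 3, this gives an estimator $S_i$ of $\theta-\theta_i$ from $n_i$ observations whose root mean square remainder is at most $u_i/50$, uniformly over $\mathcal P$. By Chebyshev's inequality, its remainder reaches $u_i/2$ in absolute value with probability at most $1/625$.

Now $T_{n_i}-S_i$ is an estimator of $\theta_i$, and its remainder is the difference of the two remainders. By Theorem 3.4(iii), some $f\in\mathcal P_i$ satisfies

$$P_f\big(|\mathrm{Rem}_f(T_{n_i})|>u_i/2\big)\ge\frac14-\frac1{625}>\frac15.\tag{B.1}$$

The indices with $t_i=1$ prove (a).

**Baire category** For $q\ge1$, let $U_q$ be the set of $f\in\mathcal P$ such that

$$P_f\big(|\mathrm{Rem}_f(T_n)|>\eta_nD_nr_n\big)>1/5\quad\text{for some }n\in J\text{ with }n\ge q.$$

Fix $n$ and let $f'\to f$ in $L^2(\mu)$. The sampling laws converge in total variation, $\theta(f')\to\theta(f)$, and $\psi_{f'}\to\psi_f$ in $L^2(\mu)$. Hence $\mathrm{Rem}_{f'}(T_n)\to\mathrm{Rem}_f(T_n)$ in $P_f$-probability. The displayed probability is therefore lower semicontinuous in $f$, and $U_q$ is open.

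Every nonempty open subset of $\mathcal P$ contains $(1-t)g+t\mathcal P$ for some listed pair $(g,t)$. This pair occurs for infinitely many $i$. Along these indices, $u_i/2\gtrsim tD_{n_i}r_{n_i}$, which eventually exceeds $\eta_{n_i}D_{n_i}r_{n_i}$. By (B.1), the open set meets $U_q$.

So every $U_q$ is open and dense, and $\bigcap_qU_q$ is the residual set required in (b). □
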